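# Minimum Cost Input-Output Selection under Incomplete Feedback Patterns: The ln n Threshold and Where It Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cheapest choice of inputs and outputs, with nonnegative costs, that leaves an $n$-state structured system without structurally fixed modes. Moothedath, Chaporkar and Belur gave a $2\log n$ approximation when every output may be fed to every input. We remove this assumption. Let $\nu$ be the size of the largest induced matching in the feedback pattern. For every pattern, we give a randomized polynomial time algorithm with expected ratio $O(\nu\ln n)$. When $\nu$ is bounded by a constant, the expected ratio improves to $(1+o(1))\ln n$, whose leading constant is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The plant is arbitrary in both results. We also show that bounded $\nu$ is the exact condition for a logarithmic guarantee. On any class of patterns that is closed under permutations and submatrices and has unbounded $\nu$, ratio $\ln^{2-\varepsilon}n$ is impossible unless NP has randomized quasi-polynomial time algorithms.

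## I. Introduction

Let $\bar A\in\{\star,0\}^{n\times n}$, $\bar B\in\{\star,0\}^{n\times m}$ and $\bar C\in\{\star,0\}^{p\times n}$ be the zero patterns of a plant $\dot x=Ax+Bu$, $y=Cx$. The *feedback pattern* $\bar K\in\{\star,0\}^{m\times p}$ has $\bar K_{ij}=\star$ when output $y_j$ may be fed to input $u_i$. A *realization* of a pattern is a real matrix that vanishes wherever the pattern is $0$.

**Definition 1.** The system has no *structurally fixed modes* (SFMs) if, for some realization $(A,B,C)$, no complex number is an eigenvalue of $A+BKC$ for all realizations $K$ of $\bar K$.

Write $U$ for the set of inputs, $Y$ for the set of outputs, and $V=U\cup Y$. Each $v\in V$ has a rational cost $c(v)\ge0$. A selection $S\subseteq V$ is *feasible* if the system restricted to the inputs and outputs in $S$ has no SFMs. We assume that $V$ is feasible and that $n\ge2$.

**Problem 1.** Find a feasible selection $S$ that minimizes $c(S)=\sum_{v\in S}c(v)$.

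Denote the optimum by $c^\star$. Moothedath, Chaporkar and Belur [1] pose this problem for general $\bar K$, and prove a ratio of $2\log n$ when $\bar K$ is *complete*, meaning that all its entries are $\star$. Under completeness, it suffices to reach each state from some input and to observe it at some output, apart from a matching condition. Without completeness, that output may have no route back to that input. A route may also have to pass through the plant many times, using further inputs and outputs.

The following parameter governs this difficulty.

**Definition 2.** The *induced matching number* $\nu(\bar K)$ is the largest $r$ such that some $r\times r$ submatrix of $\bar K$, with its rows suitably ordered, has $\star$ exactly on the diagonal.

Thus $\nu$ counts feedback connections no two of which can be cross-connected. Complete and triangular patterns have $\nu=1$. A controller made of $r$ stations has $\nu\le r$, however many devices the stations contain. Our main result is the following.

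**Theorem 1.** *Consider any instance of Problem 1, and let $\nu=\nu(\bar K)$. The randomized algorithm of Section IV has two versions, A and B, with these properties.*

*i) Both versions always return a feasible selection.*

*ii) Version A runs in polynomial time, with an exponent independent of $\nu$. Its expected cost is $O(\nu\ln n)\,c^\star$, with an absolute implied constant.*

*iii) For every fixed $r$, Version B runs in polynomial time on instances with $\nu\le r$. As $n\to\infty$, its expected cost is at most*
$$\Big(\ln n+O_r\big(\sqrt{\ln n\,\ln\ln n}\big)\Big)c^\star .$$

Call a class of patterns *hereditary* if it is closed under permuting and deleting rows and columns. The next result shows that part iii) has the best leading constant and covers every hereditary class on which a logarithmic ratio is possible.

**Theorem 2.** *Restrict Problem 1 to feedback patterns from a hereditary class, and fix $\varepsilon\in(0,1)$.*

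*i) If the number of $\star$ entries is bounded on the class, the problem is solvable exactly in polynomial time.*

*ii) If that number is unbounded and $\nu$ is bounded, expected ratio $(1+o(1))\ln n$ is achievable in polynomial time. Ratio $(1-\varepsilon)\ln n$ is not, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*iii) If $\nu$ is unbounded, no randomized polynomial time algorithm has ratio $\ln^{2-\varepsilon}n$, unless NP has randomized quasi-polynomial time algorithms.*

Section II collects preliminaries and related work. Section III develops the three components of the method. Section IV gives the algorithm and proves both theorems. Section V treats particular controller architectures, and Section VI concludes.

## II. Preliminaries, Existing Results and Related Work

### A. Preliminaries and Existing Results

The *system digraph* of a selection $S$ has the states and the members of $S$ as vertices. It has an arc $x_j\to x_i$, $u_j\to x_i$, $x_j\to y_i$ or $y_j\to u_i$ whenever entry $(i,j)$ of $\bar A$, $\bar B$, $\bar C$ or $\bar K$, respectively, is $\star$. Arcs of the last kind are *feedback arcs*. We abbreviate strongly connected component to SCC.

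**Proposition 1** ([2, Theorem 4]). *A selection is feasible if and only if, in its system digraph,*

*a) every state lies in an SCC containing a feedback arc, and*

*b) the states are covered by vertex-disjoint cycles.*

Both conditions persist when the selection is enlarged.

**Proposition 2** ([1], [3]). *A cheapest selection satisfying b) can be found in polynomial time.*

This does not require a complete $\bar K$. Give each arc entering $v\in V$ the cost $c(v)$, give all other arcs cost zero, and add a free loop at each $v\in V$. Finding a cheapest spanning family of disjoint cycles is then an assignment problem. The selection consists of the members of $V$ that do not use their loops.

We use two hardness results.

**Proposition 3.** *Fix $\varepsilon\in(0,1)$.*

*a) [4] Set cover on $n$ elements is NP-hard to approximate within $(1-\varepsilon)\ln n$.*

*b) [5] Directed Steiner tree on $N$ vertices has no randomized polynomial time $O(\ln^{2-\varepsilon}N)$ approximation, unless NP has randomized quasi-polynomial time algorithms.*

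We now restate condition a) of Proposition 1. For a state $x$, let $\mathrm{In}(x)$ be the set of inputs that reach $x$ without using feedback arcs. Let $\mathrm{Out}(x)$ be the set of outputs that $x$ reaches without using feedback arcs. A pair $(u,y)$ is a *link* if $u\in\mathrm{In}(x)$ and $y\in\mathrm{Out}(x)$ for some state $x$.

Let $\Gamma$ be the digraph on $V$ whose arcs are the feedback arcs and the links. An *$x$-path* is a simple path in $\Gamma$ from $\mathrm{Out}(x)$ to $\mathrm{In}(x)$. A selection *serves* $x$ if it contains all vertices of some $x$-path.

**Lemma 1.** *A selection satisfies condition a) of Proposition 1 if and only if it serves every state. If it serves $x$, it contains an $x$-path with at most $2n+2$ vertices.*

*Proof.* A state lies in an SCC with a feedback arc exactly when it lies on a closed walk using a feedback arc. Deleting the states from such a walk leaves a walk in $\Gamma$ from $\mathrm{Out}(x)$ to $\mathrm{In}(x)$. Conversely, every $x$-path expands to such a closed walk.

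Take a shortest $x$-path in the selection, and assign to each of its links a state witnessing that link. Suppose that $(u,y)$ and a later link $(u',y')$ had the same witness. Then $(u,y')$ would be a link and would shorten the path. So the path has at most $n$ links. ∎

### B. Related Work

The closest work is [1], whose treatment of condition b) we retain. For complete $\bar K$, it reduces condition a) to two independent set cover problems. Adding the three resulting costs, with Chvátal's greedy bound [6], already gives ratio $\ln n+2$. The method of [7] lowers this to $\ln n-\ln\ln n+O(1)$. Under the Exponential Time Hypothesis, set cover has no $\ln n-C\ln\ln n$ approximation for some constant $C$ [8]. We do not improve these lower order terms for complete patterns. Our improvement is to obtain the same leading term without completeness.

Pequito, Kar and Pappas [3] solve a co-design problem exactly when $\bar A$ is irreducible. The papers [9], [10] place the costs on feedback arcs, and give logarithmic hardness together with algorithms for particular topologies. We know of no earlier logarithmic guarantee for Problem 1 with arbitrary plants and incomplete patterns of bounded $\nu$.

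Three ideas in our proofs come from elsewhere. Lemma 5 is a sample compression argument [11]. The layering in Lemma 7 adapts an idea of Atminas [12] for graphs that exclude a matching and its bipartite complement. Lemma 8 follows the quasi-uniform sampling approach to weighted covering [13], [14].

The contributions of this paper are:

- a flow relaxation that can be rounded within $O(\nu\ln n)$ for every feedback pattern;
- a hitting set theorem for intersections of two set families without large induced matchings, which gives leading constant $1$ for bounded $\nu$;
- a classification of all hereditary classes of feedback patterns.

## III. Approximating Input-Output Selection under an Incomplete Feedback Pattern

We divide the task of serving all states into three sub-problems:

- finding a cheap fractional family of $x$-paths;
- sampling endpoints and links from that family;
- thinning the sampled links until their cost is of lower order.

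Throughout this section, $r$ is an integer with $\nu(\bar K)\le r$.

### A. Solving the Fractional Path Problem

For each link $e$, call a more expensive endpoint its *center* and the other endpoint its *leaf* $\ell(e)$, breaking ties arbitrarily. Let $E_v$ be the set of links with center $v$.

**Problem 2.** Choose nonnegative numbers $a_v$ for $v\in V$ and $b_e$ for the links, minimizing $\sum_vc(v)a_v$, subject to the following.

1. For each state $x$ there is a probability distribution on $x$-paths that uses each vertex $v$ with probability at most $a_v$ and each link $e$ with probability at most $b_e$.
2. $b_e\le a_v$ for all $e\in E_v$.
3. $\sum_ec(\ell(e))b_e\le2\sum_vc(v)a_v$.
4. $\sum_va_v\le4n^2$.

Constraint 1 asks for one capacitated unit flow per state. Hence Problem 2 is a linear program of polynomial size.

**Lemma 2.** *Problem 2 has optimum at most $c^\star$.*

*Proof.* By Lemma 1, an optimal selection has a subset $S$ that serves all states and has at most $n(2n+2)\le4n^2$ members. In each SCC of $\Gamma[S]$, fix a root, a spanning out-arborescence and a spanning in-arborescence. Let $a$ be the indicator of $S$, and let $b$ be the indicator of the links in these arborescences.

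An $x$-path from $y$ to $u$ is closed by the link $(u,y)$. So $y$ and $u$ lie in one SCC, and its two arborescences contain a path from $y$ to $u$. This proves constraint 1.

Charge each arborescence link to its endpoint farther from the root. That endpoint costs at least as much as the leaf, and each vertex is charged at most twice. This proves constraint 3. The other constraints are immediate. ∎

Fix an optimal solution $(a,b)$ and its path distributions. Let $\sigma_x(v)$ be the probability that the random $x$-path starts or ends at $v$. Then $\sigma_x(v)\le a_v$, the total mass of $\sigma_x$ is $2$, and its support lies in $\mathrm{In}(x)\cup\mathrm{Out}(x)$.

Write $N(y)$ for the set of inputs to which $y$ may be fed. A set $Y'\subseteq Y$ generates the *cut* $Z=(U_Z,Y_Z)$ given by
$$U_Z=\bigcup_{y\in Y'}N(y),\qquad Y_Z=\{y\in Y:N(y)\subseteq U_Z\}.$$
No feedback arc leaves $U_Z\cup Y_Z$. In a minimal generating set, each output feeds an input that no other member feeds. Such a set therefore has at most $r$ members, and there are at most $(p+1)^r$ cuts.

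A *star* consists of a vertex $v$ and a subset of $E_v$. Its cost is the total cost of its vertices. Any input and any output in the same star form a link. A star *crosses* $Z$ if it has an input in $U_Z$ and an output outside $Y_Z$.

Define a measure $w$ on stars as follows. A center $v$ has mass $a_v$. Given $v$, each $e\in E_v$ is included independently with probability $b_e/a_v$. Then $w$ has total mass at most $4n^2$, and constraint 3 gives
$$\sum_{\text{stars }s}w(s)c(s)\le3c^\star. \tag{1}$$
Let $w(Z)$ be the mass of the stars that cross $Z$.

**Lemma 3.** *For every state $x$ and cut $Z$,*
$$\sigma_x\big(U_Z\cup(Y\setminus Y_Z)\big)+2w(Z)\ge1 .$$

*Proof.* An $x$-path starts outside $Y_Z$, or ends in $U_Z$, or uses a link from $U_Z$ to $Y\setminus Y_Z$. The first two events have total probability at most the first term.

Let $\beta_v$ be the sum of $b_e$ over the links in $E_v$ that go from $U_Z$ to $Y\setminus Y_Z$. By constraint 1, the third event has probability at most $\sum_v\min(a_v,\beta_v)$. Finally,
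$$w(Z)\ge\sum_{v:\,a_v>0}a_v\big(1-e^{-\beta_v/a_v}\big)\ge\tfrac12\sum_v\min(a_v,\beta_v).\qquad∎$$

### B. Solving the Sampling Problem

A family $\mathcal O$ of subsets of a finite set has *breadth at most $r$* if there are no members $O_1,\dots,O_{r+1}$ and elements $\omega_1,\dots,\omega_{r+1}$ such that $\omega_i\in O_j$ exactly when $i=j$.

**Lemma 4.** *As $Z$ ranges over the cuts, each of the following families has breadth at most $r$: the sets $U_Z$; the sets $Y\setminus Y_Z$; the sets of stars meeting $U_Z$; and the sets of stars meeting $Y\setminus Y_Z$.*

*Proof.* Suppose that $u_i\in U_{Z_j}$ exactly when $i=j$. Choose $y_i\in Y_{Z_i}$ with $u_i\in N(y_i)$. Since $N(y_i)\subseteq U_{Z_i}$, the pairs $(u_i,y_i)$ form an induced matching in $\bar K$.

Suppose instead that $y_i\notin Y_{Z_j}$ exactly when $i=j$. Choose $u_i\in N(y_i)\setminus U_{Z_i}$. For $j\ne i$ we have $N(y_j)\subseteq U_{Z_i}$, so these pairs also form an induced matching.

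For the families of stars, choose in the $i$th star a vertex of the $i$th set. This reduces the claim to the two cases above. ∎

A *Poisson sample* with intensity $\mu$ contains an independent $\mathrm{Poisson}(\mu(\omega))$ number of copies of each element $\omega$.

**Lemma 5.** *Let $\mathcal O,\mathcal O'$ be families of breadth at most $r$ on a finite set $\Omega$. Let $\circ$ denote either union or intersection.*

*a) On any $X\subseteq\Omega$, the sets $O\circ O'$, with $O\in\mathcal O$ and $O'\in\mathcal O'$, have at most $(|X|+1)^{2r}$ distinct traces.*

*b) Let $\mu$ have total mass at most $W$. The probability that a Poisson sample with intensity $\mu$ misses some $O\circ O'$ of mass at least $h$ is at most $(1+3W)^{2r}e^{-h}$.*

*Proof.* Let $\mathcal O[T]$ be the union of the members of $\mathcal O$ that are disjoint from $T$. Given $O\in\mathcal O$ and $X$, choose a minimal $T\subseteq X\setminus O$ that meets every member meeting $X\setminus O$. Each element of $T$ is the only element of $T$ in some member, so $|T|\le r$. Moreover,
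$$O\subseteq\mathcal O[T],\qquad \mathcal O[T]\cap X=O\cap X .$$
Choose $T'$ for $O'$ in the same way. The pair $(T,T')$ determines the trace of $O\circ O'$ on $X$, which proves a).

For b), let $X$ be the support of the sample. If $X$ misses $O\circ O'$, it also misses the larger set $\mathcal O[T]\circ\mathcal O'[T']$.

Fix a pair $(T,T')$ for which this set has mass at least $h$. The probability that $X$ misses it and contains $T\cup T'$ is at most $e^{-h}\prod_{\omega\in T\cup T'}\mu(\omega)$. A set of size $i$ equals $T\cup T'$ for at most $3^i$ pairs. The union bound is therefore at most
$$e^{-h}\sum_{i=0}^{2r}(3W)^i\le(1+3W)^{2r}e^{-h}.\qquad∎$$

For the next lemma, assume $r\le n$ and $1/n\le\delta\le1/2$. Put $k=\lceil64r\ln n\rceil$. Let $\Pi$ be a Poisson sample of stars with intensity $(8k/\delta)w$, with copies counted separately.

**Lemma 6.** *With probability at least $1-2/n$, the sample has fewer than $n^{20}$ members, and every cut with $w(Z)\ge\delta/2$ is crossed by at least $k$ of them.*

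*Proof.* Since $k\le64n^2$, the total intensity $W$ is at most $2048n^5$. Hence $1+3W\le n^{18}$. By Markov's inequality, the size bound fails with probability at most $1/n$.

Delete each member of $\Pi$ independently with probability $1/2$. The result is a Poisson sample in which the stars crossing any of the stated cuts have intensity at least $2k$. By Lemmas 4 and 5, it misses one of these cuts with probability at most $n^{36r}e^{-2k}$.

If some such cut is crossed by fewer than $k$ members of $\Pi$, all of them are deleted with probability at least $2^{-k}$. So the second assertion fails with probability at most $2^kn^{36r}e^{-2k}\le1/n$. ∎

### C. Solving the Thinning Problem

By (1), buying all of $\Pi$ has expected cost at most $24kc^\star/\delta$. This suffices for Version A. For Version B we keep only an $O_r(\ln k/k)$ fraction of $\Pi$, while still crossing every cut that $\Pi$ crosses at least $k$ times.

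Consider a bipartite digraph whose two vertex classes are called *rows* and *columns*. The *range* $R(z)$ of a row $z$ is the set of columns joined to $z$ by arcs in both directions.

An *induced matching from* one class is a list of arcs $v_i\to v_i'$, with all tails in that class, such that $v_i\not\to v_j'$ for $i\ne j$. The *order* of the digraph is the sum, over the two classes, of the largest size of an induced matching from that class.

**Lemma 7.** *For each $s\ge1$ there is a constant $\Delta_s$ with the following property. Suppose that a bipartite digraph has order at most $s$ and that all its ranges have size at most $\kappa$, where $\kappa\ge1$. Then there is a loopless digraph $H$ on the columns such that:*

- *$H$ has maximum out-degree at most $\Delta_s\kappa$;*
- *every range of size at least $(s+1)!$ contains both ends of an arc of $H$.*

*For fixed $s$, such an $H$ can be found in polynomial time.*

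*Proof.* We use induction on $s$. For $s=1$ all ranges are empty, and we take $\Delta_1=0$.

Let $s\ge2$. A row and its range lie in one SCC, so we may treat each SCC separately. Assume that the digraph is strongly connected, and fix a column $\omega_0$. Add to $H$ an arc from every other column to $\omega_0$. This handles the ranges containing $\omega_0$.

Every remaining row $z$ satisfies $\omega_0\not\to z$ or $z\not\to\omega_0$. We handle the first kind below. The same construction on the reversed digraph handles the second kind, because reversal preserves both the ranges and the order.

*Layers.* Let $D_i$ be the set of vertices at distance $i$ from $\omega_0$. For $i\ge1$, choose a minimal $P_i\subseteq D_i$ such that every vertex of $D_{i+1}$ has an in-neighbor in $P_i$. By minimality, each member of $P_i$ has an out-neighbor in $D_{i+1}$ that no other member has. These arcs form an induced matching, so $|P_i|\le s$.

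For $q\in P_i$, put
$$D(q)=\{v\in D_{i+1}:q\to v,\ v\not\to q\}.$$
Let $G_q$ be the subdigraph induced by $D(q)\cup D_{i+2}$.

We claim that $G_q$ has order at most $s-1$. Choose $q'\in D_{i-1}$ with $q'\to q$. There is no arc from $q'$ to $D_{i+2}$, by the definition of distance. There is no arc from $D(q)$ to $q$. Thus every induced matching from $D(q)$ to $D_{i+2}$ can be extended by $q'\to q$. The maximum for that class is therefore smaller in $G_q$, and the maximum for the other class is no larger.

*Construction.* For each $i\ge1$ and $q\in P_i$, add the following arcs to $H$.

1. Add the arcs supplied by the induction hypothesis for $G_q$.
2. If $q$ is a row, add all arcs between distinct columns of $R(q)\cap D_{i+1}$.
3. If $q$ is a column, add an arc from each column of $D_{i+2}$ to $q$.

A column belongs to at most $2s$ of the digraphs $G_q$. It is the tail of at most $s\kappa$ arcs from rule 2 and at most $s$ arcs from rule 3. Counting both directions of the construction and the arc to $\omega_0$, we may take $\Delta_s=4s(\Delta_{s-1}+1)+1$.

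*Verification.* Let $z$ be a row with $\omega_0\not\to z$, and suppose that $R(z)$ contains no arc of $H$. Then $z\in D_i$ for some $i\ge3$, and $R(z)\subseteq D_{i-1}\cup D_{i+1}$.

Every column of $D_{i-1}$ lies in $D(q)$ or in $R(q)$ for some $q\in P_{i-2}$. For each such $q$, rule 1 gives $|R(z)\cap D(q)|\le s!-1$, and rule 2 gives $|R(z)\cap R(q)\cap D_{i-1}|\le1$. Hence
$$|R(z)\cap D_{i-1}|\le s\cdot s!.$$

Next choose an in-neighbor $q\in P_{i-1}$ of $z$. If $q\in R(z)$, rule 3 forces $R(z)\cap D_{i+1}=\emptyset$. Otherwise $z\in D(q)$, and rule 1 gives $|R(z)\cap D_{i+1}|\le s!-1$. In either case $|R(z)|<(s+1)!$, as required.

The recursion has depth at most $s$, and each call makes polynomially many further calls. ∎

**Lemma 8.** *Fix $r$, and let $k$ be sufficiently large in terms of $r$. Suppose that we are given pairs $(O_z,O_z')$ of subsets of a finite set $\Omega$ such that:*

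- *the families $\{O_z\}$ and $\{O_z'\}$ have breadth at most $r$;*
- *each $R_z=O_z\cap O_z'$ has at least $k$ elements;*
- *there are at most $e^k$ distinct sets $R_z$.*

*Then a randomized polynomial time algorithm finds a set that meets every $R_z$ and contains each given element with probability $O_r(\ln k/k)$.*

*Proof.* Form a bipartite digraph with columns $\Omega$ and one row for each pair. Put $z\to\omega$ when $\omega\in O_z$, and $\omega\to z$ when $\omega\in O_z'$. This digraph has order at most $2r$, and its ranges are the sets $R_z$.

Put $M=(2r+1)!$ and $\kappa=k^2$. Call a range *small* if it has at most $\kappa$ elements.

*Step 1: an auxiliary digraph.* Draw
$$g=\big\lceil4\kappa^M(2k+M\ln\kappa)\big\rceil$$
independent subsets of $\Omega$, each containing every element independently with probability $1/\kappa$.

Let $R$ be a small range and $T$ an $M$-element subset of $R$. A drawn set $X$ satisfies $X\cap R=T$ with probability at least $\kappa^{-M}/4$. There are at most $e^k\kappa^M$ pairs $(R,T)$. So, except with probability $e^{-k}$, every pair is realized by some drawn set. Call this event $\mathcal E$.

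For each drawn set $X$, apply Lemma 7 to the columns $X$ and the rows with small ranges. Let $H$ be the union of the resulting digraphs. Its out-degree is at most
$$d=g\Delta_{2r}\kappa=k^{O_r(1)}.$$
On $\mathcal E$, every $M$-element subset of every small range contains an arc of $H$.

Put $h=\lfloor k/(2M)\rfloor$. On $\mathcal E$, each small range $R$ has an element with at least $h$ out-neighbors in $R$. Otherwise, every subgraph of the undirected graph underlying $H[R]$ has a vertex of degree at most $2h-2$. That graph is then $2h$-colorable, and has an independent set of size at least $k/(2h)\ge M$. This is a contradiction.

*Step 2: sampling.* Choose $\pi=C_r\ln k/k$, with $C_r$ so large that
$$(d+1)^{2r}e^{-\pi h}\le1/k\qquad\text{and}\qquad\pi\ge2/k.$$
For large $k$ we have $\pi\le1$. Sample each element independently with probability $\pi$.

Let $N_H(\omega)$ be the out-neighborhood of $\omega$. Add $\omega$ to the output if, for some range $R$, the set $R\cap N_H(\omega)$ has at least $h$ elements and none of them was sampled. By Lemma 5a), at most $(d+1)^{2r}$ distinct sets have the form $R\cap N_H(\omega)$. So $\omega$ is added with probability at most $1/k$.

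On $\mathcal E$, the sampled and added elements meet every small range. Indeed, take the element $\omega\in R$ found in Step 1. Either one of its out-neighbors in $R$ was sampled, or $\omega$ was added.

The sample misses some range that is not small with probability at most $e^ke^{-\pi k^2}\le e^{-k}$. If any range remains unmet, output all of $\Omega$ instead. Each element is then output with probability at most $\pi+1/k+2e^{-k}$. ∎

## IV. The Approximation Algorithm and Proofs of the Main Results

**Algorithm 1.** The parameters are an integer $r$ with $1\le r\le n$, a number $\delta\in[1/n,1/2]$, and a choice of whether to thin.

1. Solve Problem 2.
2. Let $t$ be the least positive integer with $(1+6t)^{2r}e^{-(1-\delta)t}\le1/n$. Select each $v\in V$ independently with probability $\min(1,ta_v)$.
3. Put $k=\lceil64r\ln n\rceil$ and draw the Poisson sample $\Pi$ of Lemma 6. If it has $n^{20}$ or more members, replace it by the empty sample.
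4. Without thinning, select the vertices of all stars in $\Pi$. With thinning, list the cuts crossed by at least $k$ members of $\Pi$. Use Lemma 8 to find a subset of $\Pi$ that crosses all these cuts, and select the vertices of its stars.
5. For each state that is not yet served, add a cheapest $x$-path.
6. Add a cheapest selection satisfying condition b) of Proposition 1.

To apply Lemma 8 in Step 4, take $\Omega=\Pi$. Let $O_Z$ consist of the stars meeting $U_Z$, and let $O_Z'$ consist of those meeting $Y\setminus Y_Z$. If $\nu\le r$, Lemma 4 gives the breadth bounds. Lemma 5a) bounds the number of distinct ranges by $n^{40r}\le e^k$.

Steps 5 and 6 alone produce a feasible *fallback selection* of cost at most $(n+1)c^\star$.

- **Version A** runs Algorithm 1 without thinning, with $\delta=1/2$, for each $r=1,\dots,n$.
- **Version B** is given a fixed $r\ge\nu$. It runs Algorithm 1 with thinning and with $\delta=1/\lceil\sqrt{\ln n/\ln\ln n}\,\rceil$. For $n$ below a constant depending on $r$, it uses only the fallback.

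Each version returns the cheapest of its results and the fallback. Consequently, implementing the random draws with total variation error $1/n$ changes the expected ratio by only $O(1)$.

**Lemma 9.** *If $\nu\le r$, each state is unserved after Step 4 with probability at most $3/n$.*

*Proof.* Fix a state $x$. Since $\min(1,ta_v)\ge1-e^{-t\sigma_x(v)}$, we can couple Step 2 so that it selects every vertex of a Poisson sample $\Pi_x$ with intensity $t\sigma_x$. This intensity has total mass $2t$.

By Lemmas 4 and 5 and the choice of $t$, the following holds with probability at least $1-1/n$: the sample $\Pi_x$ meets every set $U_Z\cup(Y\setminus Y_Z)$ of $\sigma_x$-mass at least $1-\delta$. Assume this event and the event of Lemma 6. Together they fail with probability at most $3/n$.

Let $S$ be the selection after Step 4, and suppose that it does not serve $x$. Let $Y'$ be the set of outputs reachable in $\Gamma[S]$ from $\mathrm{Out}(x)\cap S$, including these starting outputs. Let $Z$ be the cut generated by $Y'$. Then $Y'\subseteq Y_Z$, and every input in $S\cap U_Z$ is reachable as well.

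No star selected in Step 4 crosses $Z$. Such a star would contain a link from a reachable input to a selected output outside $Y'$. By Lemma 6 and the construction in Step 4, it follows that $w(Z)<\delta/2$. Lemma 3 now gives
$$\sigma_x\big(U_Z\cup(Y\setminus Y_Z)\big)>1-\delta .$$
Hence $\Pi_x$ contains an input in $U_Z$ or an output outside $Y_Z$.

In the first case, that input belongs to $S\cap\mathrm{In}(x)$ and is reachable, so $x$ is served. In the second case, that output belongs to $S\cap\mathrm{Out}(x)\subseteq Y'\subseteq Y_Z$. Both cases are contradictions. ∎

*Proof of Theorem 1.* Step 5 ensures condition a) of Proposition 1, by Lemma 1. Step 6 ensures condition b). This proves i).

Suppose that $\nu\le r$. Step 2 has expected cost at most $tc^\star$, by Lemma 2. An optimal selection contains an $x$-path for every $x$, so a cheapest $x$-path costs at most $c^\star$. By Lemma 9, Step 5 therefore has expected cost at most $3c^\star$. Step 6 costs at most $c^\star$.

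By (1), the expected total cost of $\Pi$ is at most $24kc^\star/\delta$. Conditional on $\Pi$, thinning keeps each star with probability $O_r(\ln k/k)$. The expected ratio is therefore at most
$$t+4+\frac{24k}{\delta}\quad\text{without thinning},\qquad t+4+O_r\Big(\frac{\ln k}{\delta}\Big)\quad\text{with thinning}. \tag{2}$$

For Version A with $\nu\le n$, consider the run with $r=\nu$. Both $t$ and $k$ are $O(\nu\ln n)$, so (2) gives the ratio in ii). If $\nu>n$, the fallback gives it.

For Version B, $r$ is fixed, so
$$t\le\frac{\ln n+O_r(\ln\ln n)}{1-\delta},\qquad\ln k=O_r(\ln\ln n).$$
By (2), the expected ratio is at most
$$\ln n+O_r\Big(\delta\ln n+\frac{\ln\ln n}{\delta}\Big).$$
The choice of $\delta$ gives the ratio in iii).

It remains to bound the running times. Version A solves a linear program, draws polynomially many stars, and solves shortest path and assignment problems. It never lists cuts and does not need to know $\nu$. Version B also lists at most $(p+1)^r$ cuts and applies Lemma 8. Both additional tasks take polynomial time for fixed $r$. ∎

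*Proof of Theorem 2.* For i), an input or output with no incident feedback arc lies on no cycle and can be discarded. A bounded number of inputs and outputs remain, and we test all their subsets.

For ii), the upper bound is Theorem 1 iii). For the lower bound, suppose that a pattern has at most $d$ nonzero entries in each row and column. Choosing one entry for an induced matching excludes at most $2d^2$ entries. Greedy choice shows that the pattern has at most $2d^2\nu$ nonzero entries.

The number of nonzero entries in a row or column is therefore unbounded on the class. By heredity, the class contains all complete patterns with one column, or all complete patterns with one row.

In the first case, take a set cover instance with $n$ elements. Let $\bar A$ have $\star$ exactly on its diagonal, with one state per element. For each set, create an input of unit cost that acts on the elements of that set. Add one free output that senses every state. Condition b) holds automatically. With the free output selected, condition a) holds exactly when the chosen sets form a cover.

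Proposition 3a) now gives the lower bound. Repetition and Markov's inequality extend it to guarantees in expectation. The second case follows by transposing the construction.

For iii), the class contains the diagonal pattern of every size. Take a directed Steiner tree instance with $N$ vertices and root $\rho$. Add a free loop at every vertex. For each terminal $\tau\ne\rho$, add a new vertex $\tau'$ with free arcs $(\tau,\tau')$ and $(\tau',\rho)$.

Create one state for each vertex of the enlarged graph, and again let $\bar A$ have $\star$ exactly on its diagonal. For each arc $e=(v,v')$, create a free output $y_e$ sensing $v$ and an input $u_e$ acting on $v'$. Give $u_e$ the cost of $e$. Allow only the feedback arcs $y_e\to u_e$, so that $\bar K$ is diagonal.

Call $e$ *installed* if both $y_e$ and $u_e$ are selected. Condition b) is automatic. Condition a) says that every vertex lies on a cycle of installed arcs, with loops allowed.

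A cycle through $\tau'$ contains a path from $\rho$ to $\tau$ in the original graph. So every feasible selection yields a Steiner tree of no greater cost. Conversely, the inputs of a Steiner tree, together with all free inputs and outputs, form a feasible selection of the same cost. Since $n\le2N$, Proposition 3b) applies. ∎

## V. Special Cases

The results of this section place no restriction on $\bar A$, $\bar B$ or $\bar C$. All ratios are in expectation.

### A. Decentralized Control with Several Stations

Suppose that the inputs and outputs are divided among $r$ stations. Each station may use all its own outputs, together with all outputs of any prescribed set of other stations.

**Corollary 1.** *Such instances admit ratio $O(r\ln n)$ in polynomial time, and ratio $(1+o(1))\ln n$ for fixed $r$.*

*Proof.* Inputs at the same station have identical rows in $\bar K$. An induced matching uses at most one of them, so $\nu\le r$. ∎

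### B. Hierarchical Information Patterns

Call a pattern *nested* if the sets $N(y)$ are totally ordered by inclusion. Block triangular patterns with full nonzero blocks are nested, whatever the number of levels.

**Corollary 2.** *If $\bar K$ is an entrywise union of $r$ nested patterns, the conclusions of Corollary 1 hold.*

*Proof.* Two entries of an induced matching cannot lie in the same nested pattern, since nesting would supply a cross entry. Hence $\nu\le r$. ∎

### C. Complete Patterns with Forbidden Connections

**Corollary 3.** *If each input is denied access to at most $d$ outputs, ratio $O((d+1)\ln n)$ is achievable in polynomial time. For fixed $d$, ratio $(1+o(1))\ln n$ is achievable.*

*Proof.* Each row of an induced matching of size $\nu$ contains $\nu-1$ zeros, so $\nu\le d+1$. ∎

## VI. Conclusion

The logarithmic guarantee for minimum cost input-output selection does not need a complete feedback pattern. Expected ratio $O(\nu\ln n)$ is achievable for every pattern, and $(1+o(1))\ln n$ is achievable when the induced matching number $\nu$ is bounded. Under the complexity assumptions of Theorem 2, the leading constant is optimal and no other hereditary class admits a logarithmic ratio.

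The algorithms are randomized, and our bound on the lower order term of Version B grows factorially with the bound on $\nu$. We leave open the best dependence on $\nu$ when it grows with $n$, and whether the additive term $\sqrt{\ln n\ln\ln n}$ can be removed.
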